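# On the Equilibrium of a Blockchain Cyber-Insurance Market: A Hidden Concavity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feng et al. model a blockchain service market as a Stackelberg game in which a provider and a cyber-insurer lead and networked users follow. Their main theorem asserts that the equilibrium exists and is unique when the attacker's computing resource exceeds two thresholds. In this paper, we give a short and elementary proof that needs neither threshold. The provider's best response does not depend on the insurer, and the provider's problem becomes strictly concave after a change of variables. We assume, as in the original model, that the scaled externality matrix is nonnegative with spectral norm below one, and we admit the boundary actions of zero price and unit premium coefficient. The leaders then have exactly one equilibrium for every positive attacker resource. This holds both for the linear demand formula of the original analysis and for the users' exact equilibrium demand. If the boundary actions are excluded, there is at most one equilibrium, and we determine exactly when it exists. Examples show that the original existence statement needs this correction and that the two thresholds are not necessary.

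**Index Terms**—Blockchain service, cyber-insurance, Stackelberg game, network externality, hidden concavity.

## 1 Introduction

A service built on a proof-of-work blockchain is exposed to double spending. Its provider can lower the risk by buying computing power and can transfer the remainder to an insurer. Feng, Wang, Xiong, Niyato, Wang and Wang [1] combined these decisions in a two-stage game. The provider sets prices and investment while the insurer sets a premium coefficient. The users, who influence one another, then decide whether to subscribe.

The main result of [1], stated there as Theorems 3 and 4, is that this game has a unique equilibrium. Let $a$ be the attacker's computing resource and $\alpha\mathbf G$ the scaled externality matrix. Existence and uniqueness are asserted, respectively, if and only if

$$
a>\frac18\mathbf 1^\top(\mathbf I-\alpha\mathbf G)^{-1}\mathbf 1
\qquad\text{and}\qquad
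a>\frac{9(\beta+1)^2(\gamma^{\rm u})^{\beta+1}}{128\beta},
\tag{1}
$$

where $\beta$ and $\gamma^{\rm u}$ are parameters of the insurer. The argument splits a block Hessian and a block Jacobian, estimates the pieces by congruence transformations, and applies the theorems of Debreu [2] and Rosen [3].

We replace this argument by two observations. First, the premium enters the provider's profit as a term that the provider cannot influence, so the leaders' game reduces to two successive maximizations. Second, the provider's maximization is strictly concave when $(1+\bar h)^2$ is used as a coordinate in place of the investment ratio $\bar h$, together with a matching change in the other variables. Under the spectral assumption of [1], our contributions are as follows.

1. We prove that the leaders have exactly one equilibrium for every $a>0$, provided that zero prices and the premium coefficient $\gamma=1$ are admitted. The proof uses no Hessian or Jacobian matrix and no equilibrium existence or uniqueness theorem for the leaders' game. The network need not be symmetric.
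2. We treat both the linear demand formula used in [1] and the exact purchase probabilities, from which that formula can differ. For the linear formula, the provider's problem is settled by one substitution. For the exact demand, it takes three short steps.
3. We give a necessary and sufficient condition for existence when the boundary actions are excluded, as they are in the formal definition of the game in [1]. Uniqueness needs no further condition.

The theorem of [1] cannot be proved word for word. Its "only if" parts are false, and existence can fail under (1) when the boundary actions are excluded. We prove its uniqueness assertion in full and its existence assertion with this necessary correction, in both cases without (1).

Section 2 reviews earlier work, and Section 3 specifies the game. Section 4 states the results, which Section 5 tests on three examples. Section 6 concludes. The main proof is in Appendix A.

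## 2 Related Works

The closest work is [1], from which we take the whole model. Its attack probability comes from [4] and its premium from the proportional hazard transform [5]. The survey [6] reports the uniqueness result with the Jacobian argument, and we know of no other proof. Our check that the insurer's payoff is concave is a shortened form of the one in [1, Appendix A].

Monopoly pricing with network externalities was studied by Candogan, Bimpikis and Ozdaglar [7] and by Bloch and Quérou [8]. In [7], identical users on a symmetric network are charged a uniform price, while influential users on an asymmetric network receive discounts. We use both phenomena when discussing zero prices. Chen et al. [9] analyzed purchase probabilities truncated to $[0,1]$. The contraction argument for the users' equilibrium is standard, and a general version appears in [10].

Our convexity tools are also known. The convexity of a quadratic-over-linear function is a textbook fact [11, Sec. 3.1.5]. A quadratic function with nonnegative cross coefficients is concave in the squares of its nonnegative variables. This fact underlies the exact relaxations of Zhang [12] and of Kim and Kojima [13]. What we add is that these substitutions are compatible with the investment cost, the price cap and the truncation of demand, and that they settle the leaders' game once it has been decoupled.

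## 3 System Description and Game Formulation

### 3.1 Preliminaries

The provider controls a fraction $\bar h\in[\frac12,1)$ of the computing power, at cost $a\bar h/(1-\bar h)$ with $a>0$. An attack succeeds with probability

$$
{\rm P}(\bar h)=I_{4\bar h(1-\bar h)}\Big(\tfrac{T}{T_0}\bar h,\tfrac12\Big)\in(0,1],
$$

where $I$ is the regularized incomplete Beta function. Put $c=\frac{T}{T_0}N_{\rm T}r$ and $K=\frac{T}{T_0}N_{\rm T}q$. The horizon $T$, block time $T_0$, block size $N_{\rm T}$, mining reward $r$ and compensation rate $q$ are positive constants. The premium at coefficient $\gamma\ge1$ is

$$
\Lambda(\gamma)=K\int_{1/2}^1S(t)^{1/\gamma}\,dt,
\qquad S(t)=1-\int_{1/2}^t{\rm P}(\theta)\,d\theta .
\tag{2}
$$

Note that $\frac12\le S(t)<1$ for $\frac12<t\le1$.

### 3.2 System Model

There are $n$ users. Their influence on one another is given by the entrywise nonnegative matrix $\mathbf B=\alpha\mathbf G=(b_{ij})$. User $i$ is charged $p_i$ and buys with probability $x_i$. This user draws $\theta_i$ uniformly from $[0,1]$ and buys when $\bar h+\theta_i-p_i+(\mathbf{Bx})_i>0$. We write $y=1+\bar h\in[\frac32,2)$ throughout. The users are then in equilibrium when

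$$
\mathbf x=\Phi(y\mathbf 1-\mathbf p+\mathbf{Bx}),
\tag{3}
$$

where $\Phi$ truncates each coordinate to $[0,1]$. The leaders' profits are

$$
\Pi_{\rm P}=\mathbf p^\top\mathbf x+c\bar h-\frac{a\bar h}{1-\bar h}-\Lambda(\gamma),
\tag{4}
$$

$$
\Pi_{\rm I}=\Lambda(\gamma)-K\bar h\,{\rm P}(\bar h)-\big(\bar h-\tfrac12\big)^3(\gamma-1)\gamma^\beta,\qquad\beta>1.
\tag{5}
$$

### 3.3 Stackelberg Game Formulation

Given caps $p^{\rm u}>0$ and $\gamma^{\rm u}>1$, the leaders simultaneously choose

$$
(\mathbf p,\bar h)\in[0,p^{\rm u}]^n\times[\tfrac12,1)
\qquad\text{and}\qquad
\gamma\in[1,\gamma^{\rm u}],
\tag{6}
$$

anticipating the demand $\mathbf x$. We call this subgame $\mathcal G_{\rm L}$. A Stackelberg equilibrium (SE) is a pure Nash equilibrium (NE) of $\mathcal G_{\rm L}$ together with the demand it induces.

We write $\mathcal G_{\rm L}^\circ$ for the same subgame with the restrictions $p_i>0$ and $\gamma>1$. These restrictions appear in [1, Sec. 3.3], although [1, Sec. 3.1.2] allows $\gamma=1$ and [1, Sec. 4.3] treats the strategy space as compact. We analyze both versions.

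## 4 Game Equilibrium Analysis

We proceed by backward induction under the standing assumption of [1]. Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the spectral norm.

**Assumption 1.** $\|\mathbf B\|<1$.

### 4.1 Equilibrium Analysis for the Users

**Theorem 1.** *Under Assumption 1, equation (3) has exactly one solution, which depends continuously on $(\mathbf p,y)$. Put $v_i(\mathbf x,y)=y-x_i+(\mathbf{Bx})_i$. A vector $\mathbf x\in[0,1]^n$ is this solution if and only if, for all $i$,*

$$
x_i>0\ \Rightarrow\ p_i\le v_i(\mathbf x,y),
\qquad
x_i<1\ \Rightarrow\ p_i\ge v_i(\mathbf x,y).
\tag{7}
$$

*Proof.* Since $\Phi$ is 1-Lipschitz, the right side of (3) is a contraction in $\mathbf x$ with constant $\|\mathbf B\|$, and it is continuous in $(\mathbf p,y)$. This gives the first claim. The $i$-th equation in (3) says that $x_i$ is the truncation of $x_i+v_i-p_i$, which is (7). ∎

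We call the solution of (3) the *exact demand*. The leader-level analysis in [1] drops $\Phi$ and uses the *linear demand*

$$
\mathbf x=\mathbf M(y\mathbf 1-\mathbf p),\qquad\mathbf M=(\mathbf I-\mathbf B)^{-1}=\sum_{k\ge0}\mathbf B^k.
\tag{8}
$$

The two can differ. For $n=2$, $b_{11}=b_{22}=0$, $b_{12}=b_{21}=\frac34$ and $p^{\rm u}=1$, formula (8) gives $x_i\ge2$ at every admissible strategy. We therefore prove our results for each demand separately.

### 4.2 Equilibrium Analysis for the Leaders

**Theorem 2 (main theorem).** *Let Assumption 1 hold and let $a>0$. With either the linear or the exact demand, $\mathcal G_{\rm L}$ has exactly one NE $(\mathbf p^*,\bar h^*,\gamma^*)$. Hence the SE exists and is unique. Moreover, $(\mathbf p^*,\bar h^*)$ is the provider's only best response to every $\gamma$.*

*Proof.* See Appendix A. ∎

The effect of excluding the boundary actions can now be read off.

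**Theorem 3.** *Under the hypotheses of Theorem 2, and with either demand, $\mathcal G_{\rm L}^\circ$ has at most one NE. It has one if and only if*

$$
p_i^*>0\ \text{ for all }i
\qquad\text{and}\qquad
\Lambda'(1)=K\int_{1/2}^1S(t)\ln\frac1{S(t)}\,dt>\big(\bar h^*-\tfrac12\big)^3 .
\tag{9}
$$

*The first condition always holds for the exact demand. It holds for the linear demand whenever $\mathbf B$ is symmetric. The second condition holds whenever $\Lambda'(1)\ge\frac18$.*

*Proof.* See Appendix B. ∎

### 4.3 Equilibrium Searching

The algorithm of [1] lets each leader, in every round, play a best response to the other's strategy from the preceding round. Its convergence is asserted there under the second threshold in (1). In fact, it terminates.

**Theorem 4.** *Under the hypotheses of Theorem 2, and with either demand, best-response iteration in $\mathcal G_{\rm L}$ reaches the NE within two rounds from any initial point.*

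*Proof.* The provider plays $(\mathbf p^*,\bar h^*)$ from the first round on. The insurer therefore plays $\gamma^*$ from the second round on. ∎

## 5 Evaluation on Examples

These examples show that the corrections to the statement of [1] cannot be avoided. They are not used in the proofs.

### 5.1 The Thresholds Are Not Necessary

The simulations in [1] use $\beta=10$, $\gamma^{\rm u}=2$, $T/T_0=10$ and $K=10^4$, with $n\le120$, $g_{ii}=0$, $0\le g_{ij}\le10$ and $\alpha\le8\times10^{-4}$. Thus $\|\mathbf B\|\le0.952$. The second threshold in (1) equals $1742.4$, far above the default value $a=100$. Theorem 2 nevertheless applies, as it does for every $a>0$.

The second condition in (9) also holds for these data. The Beta function at $(10\theta,\frac12)$ is at least $\frac1{10}$ for $\frac12\le\theta<1$, so

$$
1-{\rm P}(\theta)\le10\int_{4\theta(1-\theta)}^1(1-t)^{-1/2}\,dt=40\big(\theta-\tfrac12\big).
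$$

For $t\ge\frac34$ this gives $1-S(t)\ge\frac1{80}$, and hence $S\ln(1/S)\ge S(1-S)\ge\frac1{160}$. It follows that $\Lambda'(1)\ge10^4/640>\frac18$. With the exact demand, or with the linear demand and symmetric $\mathbf B$, even $\mathcal G_{\rm L}^\circ$ therefore has a unique NE for all $a>0$.

### 5.2 The Impact of Excluding $\gamma=1$

Take any $a$ satisfying (1), and choose $r$ so that $c>4a$. Then $c\bar h-a\bar h/(1-\bar h)$ has positive derivative at $\frac12$. The revenue terms maximized in Appendix A, namely $\mathbf p^\top\mathbf M(y\mathbf 1-\mathbf p)$ and $R(\mathbf x,y)$ in (11), are nondecreasing in $y$. Hence $\bar h^*>\frac12$.

Now $\bar h^*$ does not depend on $q$, whereas $\Lambda'(1)$ is proportional to $q$. For small $q$, condition (9) fails, and $\mathcal G_{\rm L}^\circ$ has no NE with either demand.

### 5.3 The Impact of Excluding Zero Prices

Use the linear demand with $n=17$ and $p^{\rm u}=1$. Let $b_{j1}=\frac15$ for $j\ge2$, and let all other entries vanish. Then $\|\mathbf B\|=\frac45$, $\mathbf M=\mathbf I+\mathbf B$, and the revenue is

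$$
\sum_ip_i(y-p_i)+\tfrac15(y-p_1)\sum_{j\ge2}p_j .
$$

For $j\ge2$, its derivative in $p_j$ is at least $\frac16$ when $p_j\le\frac23$. When all these $p_j$ are at least $\frac23$, its derivative in $p_1$ is at most $2-\frac{32}{15}<0$. Hence $p_1^*=0$, and $\mathcal G_{\rm L}^\circ$ has no NE for any $a$. By compactness, the signs persist under small perturbations of $\mathbf B$, so all off-diagonal entries may be taken positive, as in [1].

## 6 Conclusion

We have reduced the market game of [1] to two strictly concave maximizations. Under the original spectral assumption, and with the boundary actions admitted, this gives a unique equilibrium for every positive attacker resource, with either demand. Without the boundary actions, existence is decided by (9). The reduction relies on the premium (2) being independent of the provider's investment. A premium that responds to investment would couple the leaders and would need a further argument.

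## Appendix A: Proof of Theorem 2

Sections A.1 and A.2 give the whole proof for the game analyzed in [1]. For the exact demand, Section A.3 replaces Section A.2.

### A.1 Reduction to One Maximization

By (4), $\Pi_{\rm P}=f(\mathbf p,y)-\Lambda(\gamma)$, where

$$
f(\mathbf p,y)=\mathbf p^\top\mathbf x+\varphi(y),\qquad\varphi(y)=c(y-1)+a-\frac a{2-y}.
$$

Whatever $\gamma$ is, the provider's best responses are thus the maximizers of $f$.

The insurer has exactly one best response to each $\bar h$. Indeed, for $t>\frac12$ we have $\ell=-\ln S(t)\in(0,\ln2]$, and so

$$
\frac{d^2}{d\gamma^2}e^{-\ell/\gamma}=\frac{\ell(\ell-2\gamma)}{\gamma^4}e^{-\ell/\gamma}<0\qquad(\gamma\ge1).
$$

Hence $\Lambda$ is strictly concave. Also $(\gamma-1)\gamma^\beta$ is convex for $\gamma\ge1$, being a product of nonnegative increasing convex functions. So $\Pi_{\rm I}$ is continuous and strictly concave on $[1,\gamma^{\rm u}]$.

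It remains to show that **$f$ has exactly one maximizer**. Put $\eta=y^2\in[\frac94,4)$. Then

$$
\frac{d}{d\eta}\varphi(\sqrt\eta)=\frac c{2y}-\frac a{2y(2-y)^2}
\tag{10}
$$

is strictly decreasing, because $y(2-y)^2$ has derivative $(2-y)(2-3y)<0$. Thus $\varphi(\sqrt\eta)$ is strictly concave, and it tends to $-\infty$ as $\eta\to4$. This yields the following principle.

> **(∗)** Let $\Omega$ be a nonempty, bounded, convex and relatively closed subset of $\mathbb R^n\times[\frac94,4)$. Let $R$ be bounded, continuous and concave on $\Omega$, and strictly concave when $\eta$ is fixed. Then $R+\varphi(\sqrt\eta)$ has exactly one maximizer on $\Omega$.

The maximum is attained because the superlevel sets are compact. The maximizer is unique because the sum is strictly concave on every segment: by $\varphi$ if $\eta$ varies along the segment, and by $R$ if it does not.

### A.2 The Linear Demand

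Substitute $\mathbf z=y\mathbf p$. The provider's strategies correspond bijectively to the points of the convex set

$$
\Omega=\{(\mathbf z,\eta):\tfrac94\le\eta<4,\ \ 0\le z_i\le p^{\rm u}\sqrt\eta\ \text{ for all }i\},
$$

and the revenue becomes

$$
\mathbf p^\top\mathbf M(y\mathbf 1-\mathbf p)=\mathbf z^\top\mathbf M\mathbf 1-\frac{\mathbf z^\top\mathbf M\mathbf z}{\eta}.
$$

With $\mathbf w=\mathbf{Mz}$, we have $\mathbf z^\top\mathbf{Mz}=|\mathbf w|^2-\mathbf w^\top\mathbf{Bw}>0$ for $\mathbf z\ne\mathbf 0$. So $\mathbf z^\top\mathbf{Mz}=|\mathbf{Lz}|^2$ for some invertible $\mathbf L$. The function

$$
|\mathbf{Lz}|^2/\eta=\max_{\mathbf s\in\mathbb R^n}\big(2\mathbf s^\top\mathbf{Lz}-\eta|\mathbf s|^2\big)
$$

is convex in $(\mathbf z,\eta)$ as a maximum of linear functions, and it is strictly convex in $\mathbf z$. By (∗), $f$ has exactly one maximizer. ∎

### A.3 The Exact Demand

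Here we let the provider choose the demand. For $\mathbf x\in[0,1]^n$ and $y\in[\frac32,2)$, define

$$
\pi_i(\mathbf x,y)=\min\{p^{\rm u},v_i(\mathbf x,y)\},\qquad R(\mathbf x,y)=\sum_ix_i\,\pi_i(\mathbf x,y).
\tag{11}
$$

Since $v_i\ge y-1\ge\frac12$, each $\pi_i$ is a positive admissible price.

*Step 1: $R+\varphi$ has exactly one maximizer $(\mathbf x^*,y^*)$.* In the variables $\xi_i=x_i^2\in[0,1]$ and $\eta$, the $i$-th summand of $R$ is

$$
\min\Big\{p^{\rm u}\sqrt{\xi_i},\ \ \sqrt{\xi_i\eta}-\xi_i+\sum_jb_{ij}\sqrt{\xi_i\xi_j}\Big\}.
$$

Geometric means are concave and $b_{ij}\ge0$, so both entries are concave in $(\boldsymbol\xi,\eta)$. On a segment where $\eta$ is fixed and $\xi_i$ varies, both are strictly concave, and hence so is their minimum. Now apply (∗) with $\Omega=[0,1]^n\times[\frac94,4)$.

*Step 2: the prices $p_i^*=\pi_i(\mathbf x^*,y^*)$ induce the demand $\mathbf x^*$.* Raising $x_i$ lowers no summand of $R$ other than the $i$-th. A small raise strictly increases the $i$-th summand if $x_i=0$, and also if $x_i<1$ and $v_i>p^{\rm u}$. Neither case can therefore occur at the maximizer. So $x_i^*>0$ for all $i$, and $p_i^*=v_i(\mathbf x^*,y^*)$ whenever $x_i^*<1$. Since always $p_i^*\le v_i(\mathbf x^*,y^*)$, condition (7) holds. In particular, $f(\mathbf p^*,y^*)=R(\mathbf x^*,y^*)+\varphi(y^*)$.

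*Step 3: every other strategy earns less.* Let $(\mathbf p,y)$ induce the demand $\mathbf x$. By (7) and the price cap, $p_ix_i\le\pi_i(\mathbf x,y)x_i$ for every $i$. Hence

$$
f(\mathbf p,y)\le R(\mathbf x,y)+\varphi(y)\le R(\mathbf x^*,y^*)+\varphi(y^*)=f(\mathbf p^*,y^*).
$$

Equality throughout forces $(\mathbf x,y)=(\mathbf x^*,y^*)$ by Step 1, and then $p_ix_i^*=p_i^*x_i^*$ for every $i$. As $x_i^*>0$, we obtain $\mathbf p=\mathbf p^*$. Thus $f$ has exactly one maximizer. ∎

## Appendix B: Proof of Theorem 3

The strategy sets of $\mathcal G_{\rm L}^\circ$ are dense in (6), and the payoffs are continuous. A best response in $\mathcal G_{\rm L}^\circ$ is therefore also a best response in $\mathcal G_{\rm L}$. So the only candidate is the NE of Theorem 2, and it is an NE of $\mathcal G_{\rm L}^\circ$ exactly when all $p_i^*>0$ and $\gamma^*>1$.

By the strict concavity of $\Pi_{\rm I}$, we have $\gamma^*>1$ exactly when its derivative at $\gamma=1$ is positive. This derivative is $\Lambda'(1)-(\bar h^*-\frac12)^3$, which proves the criterion (9). The sufficient condition $\Lambda'(1)\ge\frac18$ follows from $\bar h^*<1$.

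For the exact demand, $p_i^*\ge\min\{p^{\rm u},\frac12\}$ by Section A.3. For the linear demand with symmetric $\mathbf B$, put $\mathbf d=\frac y2\mathbf 1-\mathbf p$. The revenue is then

$$
\tfrac{y^2}4\mathbf 1^\top\mathbf M\mathbf 1-\mathbf d^\top\mathbf{Md},
$$

and $\mathbf M$ is positive definite and entrywise nonnegative. If $p^{\rm u}\ge y/2$, the choice $\mathbf d=\mathbf 0$ is optimal. Otherwise, every admissible $\mathbf d$ satisfies $\mathbf d\ge(\frac y2-p^{\rm u})\mathbf 1\ge\mathbf 0$ entrywise, so $\mathbf p=p^{\rm u}\mathbf 1$ is optimal. By uniqueness, $\mathbf p^*=\min\{p^{\rm u},y^*/2\}\mathbf 1$, whose entries are positive. ∎
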